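# Diagonal Bregman Proximal Methods up to the Boundary: A Sharp Logarithmic Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diagonal inexact Bregman proximal method for convex minimization in $\mathbb R^N$, with a Bregman kernel whose gradient is onto and step sizes $\lambda_k$ bounded away from zero. Kabbadj proved convergence of the values along bounded sequences, assuming that the closed domains lie inside the zone of the kernel and that the tolerances and the distances $d_{k,\rho}$ between Bregman envelopes are summable. We show that in this setting they need only tend to zero. We then allow the domains to reach the boundary of the zone. If the subgradient residuals also tend to zero, the values converge and bounded sequences approach the solution set, provided that $\liminf_k\,(d_{1,\rho}+\dots+d_{k,\rho})/\log(\lambda_1+\dots+\lambda_k)=0$ for every $\rho$. This condition is best possible: for any error sizes that violate it, exact entropic steps in the plane can converge to a nonoptimal point.

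## 1. Introduction

Let $S\subset\mathbb R^N$ be open and convex, and let $f$ be a proper closed convex function. Consider the problem

$$(P):\quad \min\{f(x):x\in\overline S\}.$$

A Bregman function $h$ with zone $S$ defines the distance $D(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. The diagonal Bregman proximal method (DBPM) of Kabbadj [1] replaces $f$ at step $k$ by an approximation $f^k$:

$$x^k\in\varepsilon_k\text{-}\operatorname{Argmin}\{f^k+\lambda_k^{-1}D(\cdot,x^{k-1})\}.\tag{1}$$

The quality of $f^k$ is measured by $d_{k,\rho}$, the uniform distance between the Bregman envelopes of $f^k$ and $f$ on the ball of radius $\rho$ (Definition 1).

The main result of [1], its Theorem 2, states that $f^k(x^k)\to\inf f$ under the following assumptions:

- $\nabla h$ is onto, and the closures of $\operatorname{dom}f$ and of every $\operatorname{dom}f^k$ lie in $S$;
- $\liminf_k\inf f^k>-\infty$, and $\lambda_k$ is bounded above and away from zero;
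- $\sum_k(\varepsilon_k+d_{k,\rho})<\infty$ for every $\rho$, and $\{x^k\}$ is bounded.

Optimality of the cluster points is obtained there when, in addition, $D$ is jointly convex and $h$ has a continuous positive definite Hessian. The assumption on the domains excludes the usual purpose of a kernel such as the entropy, which is to handle constraints that may be active.

For the quadratic kernel, diagonal methods have been studied through variational convergence and recovery sequences [2–4], and no novelty is claimed here for that kernel. For a fixed objective, boundary solutions are covered by Chen and Teboulle [5] for exact steps, and by Kiwiel [6], Eckstein [7] and Yang and Toh [8] for inexact steps under summability conditions. Kaplan and Tichatschke [9] combine Bregman distances with successive approximation of the data. Chen, Li and So [10] show that Bregman methods can stay near a nonoptimal boundary point for any prescribed finite time. To our knowledge, these works do not determine how fast $f^k$ must approach $f$.

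We answer this question for surjective $\nabla h$ and $\inf_k\lambda_k>0$. Suppose that $\{x^k\}$ is bounded, $\varepsilon_k\to0$ and $d_{k,\rho}\to0$ for every $\rho$. Theorem 1 gives convergence of the values and optimality of all cluster points in two situations.

- The closure of $\operatorname{dom}f$ lies in $S$. None of the remaining assumptions listed above is then needed.
- The domain of $f$ merely meets $S$, the subgradient residuals tend to zero, and either $\operatorname{dom}f$ has an interior point or

$$\liminf_{k\to\infty}\frac{\sum_{j\le k}\min\{1,d_{j,\rho}\}}{\log(\lambda_1+\dots+\lambda_k)}=0\quad\text{for every }\rho.\tag{L}$$

Theorem 4 shows that (L) is the exact condition on the sizes of the errors, for every sequence of step sizes. With constant steps, for example, $d_{k,\rho}=O(1/(k\log k))$ suffices and $d_{k,\rho}=O(1/k)$ does not. We also prove convergence of the whole sequence under summability and a growth condition (Theorem 2), and we treat exterior penalties (Theorem 3).

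## 2. Preliminaries

Let $S\neq\emptyset$ be open and convex. We assume that $h:\overline S\to\mathbb R$ satisfies:

- **(H1)** $h$ is continuously differentiable on $S$.
- **(H2)** $h$ is continuous and strictly convex on $\overline S$.
- **(H3)** $\nabla h(S)=\mathbb R^N$.
- **(H4)** If $y^k\in S$ and $y^k\to y$, then $D(y,y^k)\to0$.

All four are assumed in [1]. The geometric meaning of (H4) is explained in [11]. Examples are $h_0(x)=\frac12\|x\|^2$ on $\mathbb R^N$, the entropy $h_1(x)=\sum_i(x_i\log x_i-x_i)$ on $\mathbb R^N_+$, and $h_2(x)=-\sum_i\sqrt{1-x_i^2}$ on $[-1,1]^N$.

Set $h=+\infty$ outside $\overline S$. For each $p$, the function $\langle p,\cdot\rangle-h$ has a unique maximizer, and this maximizer lies in $S$. Hence $h^*$ is finite and continuously differentiable, $\nabla h^*=(\nabla h)^{-1}$, and $\partial h$ is empty outside $S$. Since $h^*$ is finite, $h$ is supercoercive: $h(y)/\|y\|\to\infty$ as $\|y\|\to\infty$.

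Only values on $\overline S$ matter in $(P)$ and (1). We therefore work in the class $\Gamma$ of proper closed convex functions $g$ with $\operatorname{dom}g\subset\overline S$ and $\operatorname{dom}g\cap S\ne\emptyset$. For such $g$, we have $\operatorname{ri}\operatorname{dom}g\subset S$, the infimum of $g$ over $\operatorname{ri}\operatorname{dom}g$ is $\inf g$, and $\partial g$ is nonempty on $\operatorname{ri}\operatorname{dom}g$ [12, Sections 6, 7 and 23].

Throughout, $f,f^k\in\Gamma$ and $\mu>0$ are fixed, $m=\inf f$ and $A=\operatorname{Argmin}f$. The letter $C$ denotes constants independent of $k$.

**Definition 1** ([1]). For $x\in S$, let $e(x)=\inf_y\{f(y)+\mu^{-1}D(y,x)\}$, and define $e_k$ from $f^k$ in the same way. For $\rho>0$, put

$$d_{k,\rho}=\sup\{|e_k(x)-e(x)|:x\in S,\ \|x\|\le\rho\}\in[0,\infty],\qquad \sup\emptyset=0.$$

Clearly $m\le e\le f$ and $e_k\le f^k$ on $S$. The functions $\Phi=(\mu f+h)^*$ and $\Phi_k=(\mu f^k+h)^*$ are finite by supercoercivity. Expanding $D$ gives the familiar formulas

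$$\mu e(x)=h^*(p)-\Phi(p),\qquad \mu e_k(x)=h^*(p)-\Phi_k(p),\qquad p=\nabla h(x).\tag{2}$$

Thus $e$ is continuous on $S$, and

$$|\Phi_k(p)-\Phi(p)|\le\mu d_{k,\rho}\quad\text{whenever }\|\nabla h^*(p)\|\le\rho.\tag{3}$$

**Definition 2.** For $u\in\overline S$, let $E_u$ be the linear space of vectors $v$ such that $u\pm tv\in\overline S$ for some $t>0$. A sequence $\{u_k\}$ *approaches $u$ along its face* if $u_k-u\in E_u$ and $u_k\to u$.

Note that $E_u=\mathbb R^N$ when $u\in S$.

**Lemma 1.**

(a) *We have $D(y,x)\ge J(y,x):=h(x)+h(y)-2h(\frac{x+y}2)$. The function $J$ is continuous on $\overline S\times\overline S$ and positive off the diagonal.*

(b) *For $u\in\overline S$, the set $\{x\in S:D(u,x)\le M\}$ is bounded for every $M$.*

(c) *For every $\rho$ there is $c>0$ such that $\|\nabla h^*(\nabla h(x)+w)\|\le\rho+1$ whenever $x\in S$, $\|x\|\le\rho$ and $\|w\|\le c$.*

(d) *For $u\in\overline S$ there are $r,\kappa>0$ such that, for all $x\in S$ and $v\in E_u$,*

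$$|\langle\nabla h(x),v\rangle|\le\kappa\|v\|(1+D(u,x)),\tag{4}$$

$$|D(u+v,x)-D(u,x)|\le\kappa\|v\|(1+D(u,x))\quad\text{if }\|v\|\le r.\tag{5}$$

*Proof.* (a) Use $h(\frac{x+y}2)\ge h(x)+\frac12\langle\nabla h(x),y-x\rangle$ and (H2).

(b) Let $t=\|x-u\|\ge1$ and $z=u+(x-u)/t$. Since $D(z,x)\ge0$,

$$D(u,x)\ge h(u)-h(z)+\frac{\langle\nabla h(x),x-u\rangle}{t}\ge h(u)-h(z)+\frac{h(x)-h(u)}{t}.$$

The term $h(z)$ is bounded, and the last quotient tends to $+\infty$ with $t$.

(c) By (a) and compactness, there is $c>0$ such that $D(y,x)\ge2c$ when $\|x\|\le\rho$ and $\|y-x\|=1$. By convexity, $D(y,x)\ge2c\|y-x\|$ when $\|y-x\|\ge1$. The point $y=\nabla h^*(\nabla h(x)+w)$ minimizes $D(\cdot,x)-\langle w,\cdot-x\rangle$, so $D(y,x)\le c\|y-x\|$. Hence $\|y-x\|<1$.

(d) Choose $r$ such that $u+w\in\overline S$ for all $w\in E_u$ with $\|w\|\le r$, and let $M$ bound $|h(u+w)-h(u)|$ for these $w$. We have

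$$0\le D(u+w,x)=D(u,x)+h(u+w)-h(u)-\langle\nabla h(x),w\rangle.$$

Therefore $|\langle\nabla h(x),v\rangle|\le(D(u,x)+M)\|v\|/r$ on $E_u$. Convexity gives $|h(u+v)-h(u)|\le M\|v\|/r$ for $v\in E_u$ with $\|v\|\le r$. Take $\kappa=(1+2M)/r$. ∎

**Lemma 2.** *If $d_{k,\rho}\to0$ for every $\rho$, then the following property holds.*

**(P1)** *If $y^k\to y$ along a subsequence, then $\liminf f^k(y^k)\ge f(y)$ along that subsequence.*

*Proof.* We may assume $y^k\in\overline S$. For each $p$, we have $\mu f^k(y^k)\ge\langle p,y^k\rangle-\Phi_k(p)-h(y^k)$. Pass to the limit using (3) and (H2), and then take the supremum over $p$. ∎

The next result provides recovery points whose error is linear in $d_{k,\rho}$. They lie in the face of $u$, which allows the use of (5) when $u$ is a boundary point.

**Proposition 1.** *Let $u\in A$ or $u\in\operatorname{ri}\operatorname{dom}f$. There are $\rho$ and $C$ such that, whenever $d_{k,\rho}<\infty$, some $u_k\in u+E_u$ satisfies*

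$$\|u_k-u\|\le Cd_{k,\rho},\qquad f^k(u_k)\le f(u)+Cd_{k,\rho}.$$

*Proof.* Choose $\xi\in\partial f(u)$, with $\xi=0$ if $u\in A$. Define the finite convex functions

$$V(p)=h^*(p)-\langle p,u\rangle+h(u)=D(u,\nabla h^*(p)),$$

$$G_k(p)=\Phi_k(p+\mu\xi)-\langle p+\mu\xi,u\rangle+\mu f(u)+h(u).$$

Define $G$ in the same way from $\Phi$. The conjugates are

$$V^*(v)=h(u+v)-h(u),\qquad G_k^*(v)=\mu\big[f^k(u+v)-f(u)-\langle\xi,v\rangle\big]+V^*(v).\tag{6}$$

In particular, $\inf V=-V^*(0)=0$. Formula (6) for $f$ gives $G^*\ge V^*$ and $G^*(0)=0$, so $0\le G\le V$.

The set $\nabla h^*(\{V\le1\}+\mu\xi)$ is bounded. If $\xi=0$, this is Lemma 1(b). If $u\in S$, it holds because $\{V\le1\}$ is bounded by (4). Let $\rho$ bound this set. Take any $\delta>0$ with $\delta\ge d_{k,\rho}$, and put $\theta=2\mu\delta$. By (3),

$$-\theta/2\le G_k\le V+\theta/2\quad\text{on }\{V\le1\}.\tag{7}$$

We extend the lower bound to all of $\mathbb R^N$. Let $V(p)>1$, choose $p_0$ with $\beta:=V(p_0)<1$, and put $t=(1-\beta)/V(p)$. Then $V((1-t)p_0+tp)\le1$, so (7) and convexity give

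$$-\theta/2\le(1-t)G_k(p_0)+tG_k(p)\le\beta+\theta/2+tG_k(p).$$

Letting $\beta\to0$ yields $G_k(p)\ge-\theta V(p)$. Together with (7), this shows that $G_k+\theta V\ge-\theta/2$ everywhere.

By Fenchel duality [12, Theorem 31.1], there is $z$ such that

$$G_k^*(-\theta z)+\theta V^*(z)\le\theta/2.\tag{8}$$

Both terms are finite, so $u+z$ and $u_k:=u-\theta z$ belong to $\overline S$. Hence $z\in E_u$. Convexity gives $V^*(-\theta z)+\theta V^*(z)\ge0$, so (6) and (8) imply

$$f^k(u_k)\le f(u)+\langle\xi,u_k-u\rangle+\delta.$$

It remains to bound $z$. Choose $p_0$ with $V(p_0)\le\min\{1,\theta\}$. By (4) and (7),

$$G_k^*(-\theta z)\ge-\theta\langle p_0,z\rangle-G_k(p_0)\ge-2\kappa\theta\|z\|-3\theta/2.$$

Then (8) gives $h(u+z)-h(u)\le2\kappa\|z\|+2$. By supercoercivity, $\|z\|$ is bounded by a constant depending only on $h$ and $u$.

If $d_{k,\rho}>0$, take $\delta=d_{k,\rho}$. If $d_{k,\rho}=0$, let $\delta\downarrow0$. Lower semicontinuity then gives $f^k(u)\le f(u)$, and we take $u_k=u$. ∎

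## 3. Analysis of the Diagonal Method

**Algorithm 1 (DBPM).**

1. Choose $x^0\in S$ and set $k=1$.
2. Choose $\lambda_k\ge\mu$ and $\varepsilon_k\ge0$, and find $x^k\in S$ satisfying (1).
3. Increase $k$ by one and return to step 2.

Write

$$p^k=\nabla h(x^k),\qquad v_k=f^k(x^k),\qquad \Lambda_k=\lambda_1+\dots+\lambda_k.$$

We use the sum rule $\partial_\varepsilon(g+h)(x)\subset\partial_\varepsilon g(x)+\partial_\varepsilon h(x)$, valid for proper closed convex $g$ when $h$ is continuous at a point of $\operatorname{dom}g$ [13]. The exact minimizer in (1) exists by supercoercivity, and the rule shows that it lies in $S$. Step 2 can therefore always be carried out. The rule also gives $g_k$ with

$$g_k\in\partial_{\varepsilon_k}f^k(x^k),\qquad q^k:=p^{k-1}-\lambda_kg_k\in\partial_{\lambda_k\varepsilon_k}h(x^k).\tag{9}$$

**Definition 3.** The *residual* of step $k$ is

$$\eta_k=\operatorname{dist}\big(\lambda_k^{-1}(p^{k-1}-p^k),\ \partial_{\varepsilon_k}f^k(x^k)\big).$$

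We also put $\sigma_k=\varepsilon_k+\eta_k(1+\|x^k\|)$.

The residual is zero for exact steps and for steps accepted by the $\varepsilon$-subgradient test of [6]. It is the quantity controlled in [7] and in the one-point form of the test of [8]. Inside the zone it needs no separate control.

**Lemma 3.** *If $\varepsilon_k\to0$ and $\{x^k\}$ lies in a compact subset $K$ of $S$, then $\eta_k\to0$.*

*Proof.* For small $t>0$, let $\omega(t)=\sup\{\|\nabla h(y)-\nabla h(x)\|:x\in K,\ \|y-x\|\le t\}$. For $\|w\|=t$, (9) gives

$$\langle q^k-p^k,w\rangle\le D(x^k+w,x^k)+\lambda_k\varepsilon_k\le t\omega(t)+\lambda_k\varepsilon_k.$$

Hence $\eta_k\le\|q^k-p^k\|/\lambda_k\le\omega(t)/\mu+\varepsilon_k/t$. Let $k\to\infty$ and then $t\to0$. ∎

**Lemma 4.** *Suppose that $\overline{\operatorname{dom}f}\subset S$, $\varepsilon_k\to0$, $d_{k,\rho}\to0$ for every $\rho$, and $\{x^k\}$ is bounded. Then $\{x^k\}$ lies in a compact subset of $S$.*

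*Proof.* By (P1), it suffices to show that $\{v_k\}$ is bounded above, since all cluster points then belong to $\operatorname{dom}f\subset S$. Let $\|x^k\|\le\rho$ and put $\delta_k=d_{k,\rho+1}$. Since $\lambda_{k+1}\ge\mu$, (1) gives

$$v_{k+1}\le e_{k+1}(x^k)+\varepsilon_{k+1}\le e(x^k)+\delta_{k+1}+\varepsilon_{k+1}.\tag{10}$$

Suppose that $\sup_kv_k=\infty$. Then there is an infinite set of indices along which $v_k\le v_{k+1}$ and $v_{k+1}\to\infty$. Take $c$ from Lemma 1(c). For $\|w\|\le c$, (2) and (3) give

$$\begin{aligned}\Phi(p^k)+\sup_{y\in\operatorname{dom}f}\langle w,y\rangle&\ge\Phi(p^k+w)\ge\Phi_k(p^k+w)-\mu\delta_k\\&\ge\langle p^k+w,x^k\rangle-h(x^k)-\mu v_k-\mu\delta_k\\&=\Phi(p^k)+\langle w,x^k\rangle+\mu\big(e(x^k)-v_k-\delta_k\big).\end{aligned}$$

Maximizing over $w$ and using (10), we obtain along these indices

$$c\operatorname{dist}(x^k,\operatorname{dom}f)\le\mu\big(v_k-e(x^k)+\delta_k\big)\le\mu(\delta_k+\delta_{k+1}+\varepsilon_{k+1})\to0.$$

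A further subsequence thus converges to a point of $S$, where $e$ is continuous. By (10), $v_{k+1}$ is bounded above along it, a contradiction. ∎

The following is a perturbed form of the Fejér inequality of [5].

**Lemma 5.** *Let $\{u_k\}$ approach $u\in\overline S$ along its face. Put $R_k=1+D(u,x^k)$ and $a_k=\kappa\|u_k-u\|$, with $\kappa$ from Lemma 1(d). For all large $k$,*

$$(1-a_k)R_k+\lambda_k\big(v_k-f^k(u_k)-C\sigma_k\big)\le(1+a_k)R_{k-1}.\tag{11}$$

*Proof.* By Definition 3,

$$v_k-f^k(u_k)\le\lambda_k^{-1}\langle p^{k-1}-p^k,x^k-u_k\rangle+\varepsilon_k+\eta_k\|x^k-u_k\|.$$

The last two terms sum to at most $C\sigma_k$. The inner product equals

$$D(u_k,x^{k-1})-D(u_k,x^k)-D(x^k,x^{k-1}).$$

Drop the last term and apply (5) to the other two. ∎

The convergence proof has two parts. We first show that the values come down to $m$ along a subsequence, and then that they cannot rise again.

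**Proposition 2.** *Suppose that $\sigma_k\to0$. Let $\{u_k\}$ approach $u\in\overline S$ along its face, with $\limsup f^k(u_k)\le\gamma\in\mathbb R$. Assume that $\{D(u,x^k)\}$ is bounded, or that*

$$\liminf_{k\to\infty}\frac{\sum_{j\le k}\|u_j-u\|}{\log\Lambda_k}=0.$$

*Then $\liminf v_k\le\gamma$.*

*Proof.* Suppose not. Note that $(1+a)/(1-a)\le\exp(3a)$ for $0\le a\le\frac13$. By (11), there are $c>0$ and $k_0$ such that

$$R_k+c\lambda_k\le\exp(3a_k)R_{k-1}\qquad(k>k_0).$$

If $\{R_k\}$ is bounded, then eventually $R_k\le R_{k-1}-c\mu/2$, which is impossible.

In the other case, put $b_k=3\sum_{k_0<j\le k}a_j$. Multiplying by $\exp(-b_k)$ and summing gives

$$c(\Lambda_k-\Lambda_{k_0})\exp(-b_k)\le c\sum_{k_0<j\le k}\lambda_j\exp(-b_j)\le R_{k_0}.$$

Hence $\liminf b_k/\log\Lambda_k\ge1$, contrary to the assumption. ∎

**Proposition 3.** *Assume* (P1) *and the following property.*

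**(P2)** *Every $u\in A$ is approached along its face by a sequence $\{u_k\}$ with $\limsup f^k(u_k)\le m$.*

*Assume also that $\sigma_k\to0$ and $\liminf v_k\le m$, and that either $\{x^k\}$ is bounded or $A$ is nonempty and bounded. Then $A\ne\emptyset$, $v_k\to m$, and $\{x^k\}$ is bounded with all its cluster points in $A$.*

*Proof.* Call a subsequence *good* if $\limsup v_k\le m$ along it. By assumption, one exists.

*Step 1: good subsequences are bounded.* We need only consider the case where $A$ is nonempty and bounded. Suppose that $\|x^k\|\to\infty$ along a good subsequence. Take $u\in A$ and $u_k$ from (P2). Let $z_k\in[u_k,x^k]$ be at distance $1+\operatorname{diam}A$ from $u_k$. Convexity gives $\limsup f^k(z_k)\le m$. By (P1), a cluster point of $\{z_k\}$ lies in $A$. Its distance from $u$ is $1+\operatorname{diam}A$, a contradiction.

By (P1), the cluster points of good subsequences lie in $A$. In particular, $A\neq\emptyset$ and $m$ is finite. In both cases, all these cluster points belong to a single compact set $K\subset A$.

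*Step 2: an invariant set.* Fix $\tau>0$. By (H4), each $u\in K$ has an open neighbourhood $U$ with $D(u,\cdot)\le\tau$ on $U\cap S$. Finitely many of these cover $K$. Let $A_0$ be the set of their centres, and put

$$T=\{x\in S:D(u,x)\le\tau\text{ for some }u\in A_0\}.$$

Every good subsequence eventually lies in $T$.

Suppose that $x^{k-1}\in T$ and $x^k\notin T$ for infinitely many $k$. Since $A_0$ is finite, one point $u\in A_0$ satisfies $R_{k-1}\le1+\tau<R_k$ for infinitely many of these $k$. With $u_k$ from (P2), inequality (11) gives

$$v_k\le f^k(u_k)+C\sigma_k+2a_k(1+\tau)/\mu$$

for these indices. They therefore form a good subsequence lying outside $T$, a contradiction. Since $T$ is visited infinitely often, $x^k\in T$ for all large $k$.

*Step 3: conclusion.* For each large $k$, some $u\in A_0$ satisfies $R_{k-1}\le1+\tau$. Since $R_k\ge1$, (11) gives

$$v_k\le f^k(u_k)+C\sigma_k+\big(\tau+a_k(2+\tau)\big)/\mu.$$

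As $A_0$ is finite, $\limsup v_k\le m+\tau/\mu$. Since $\tau$ is arbitrary, the whole sequence is good. Step 1 now applies to it, and (P1) gives $\liminf v_k\ge m$. ∎

**Theorem 1.** *Let $h$ satisfy* (H1)–(H4), *let $f,f^k\in\Gamma$, and let $\{x^k\}$ be a bounded sequence generated by DBPM with $\lambda_k\ge\mu$. Suppose that $\varepsilon_k\to0$, that $d_{k,\rho}\to0$ for every $\rho$, and that one of the following holds:*

(i) $\overline{\operatorname{dom}f}\subset S$;

(ii) *$\eta_k\to0$ and $\operatorname{dom}f$ has nonempty interior;*

(iii) *$\eta_k\to0$ and condition* (L) *holds.*

*Then:*

(a) *$\operatorname{Argmin}f\ne\emptyset$ and $f^k(x^k)\to\min f$;*

(b) *every cluster point of $\{x^k\}$ belongs to $\operatorname{Argmin}f$.*

*In cases* (ii) *and* (iii), *boundedness of $\{x^k\}$ need not be assumed if $\operatorname{Argmin}f$ is nonempty and bounded and $\eta_k\|x^k\|\to0$.*

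*Proof.* Lemma 2 gives (P1), and Proposition 1 gives (P2). In case (i), Lemmas 4 and 3 show that $\{x^k\}$ lies in a compact subset of $S$ and that $\eta_k\to0$. Hence $\sigma_k\to0$ in every case. By Proposition 3, it remains to prove that $\liminf v_k\le\gamma$ for each real $\gamma>m$.

Choose $u\in\operatorname{ri}\operatorname{dom}f$ with $f(u)<\gamma$. Take $u_k$ from Proposition 1 when $d_{k,\rho}\le1$, and put $u_k=u$ for the finitely many other indices. Then $\|u_k-u\|\le C\min\{1,d_{k,\rho}\}$ and $\limsup f^k(u_k)\le\gamma$.

In case (i), $\{D(u,x^k)\}$ is bounded, so Proposition 2 applies. In case (iii), it applies by (L).

In case (ii), $f$ is continuous near $u$. Choose an $N$-simplex containing $u$ in its interior, with vertices in $\operatorname{int}\operatorname{dom}f\cap\{f<\gamma\}$. Apply Proposition 1 to each vertex. For large $k$, the convex hull of the resulting points still contains $u$, so $\limsup f^k(u)\le\gamma$. Proposition 2 then applies to the constant sequence $u_k=u$. ∎

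Case (i) contains both parts of [1, Theorem 2].

**Remark 1.** The condition $\eta_k\to0$ cannot be omitted in (ii) or (iii). Take $h=h_1$ on $\mathbb R_+$, $\lambda_k=1$, and $f^k=f$ with $f(y)=-y$ on $[0,1]$ and $+\infty$ elsewhere. For $0<x\le1$, the function $f+D(\cdot,x)$ is bounded below by $(1-\exp1)x\ge-2x$ and is negative at $x/2$. Thus $x^k=2^{-k}$ satisfies (1) with $\varepsilon_k=2^{2-k}$, although the minimizer is $1$.

**Remark 2.** Suppose that $\{x^k\}$ is bounded, $\eta_k\to0$, and $\sum_k(\varepsilon_k+d_{k,\rho})<\infty$ for every $\rho$. Then (a) and (b) hold without (H4), which so far has been used only in Proposition 3. Indeed, (10) and $e(x^k)\le v_k+\delta_k$ give $v_{k+1}\le v_k+\delta_k+\delta_{k+1}+\varepsilon_{k+1}$. Thus $\{v_k\}$ has a limit in $[-\infty,\infty)$. This limit is at most $m$ by Propositions 1 and 2, and (P1) gives the rest. This covers, for instance, the von Neumann entropy on the positive semidefinite cone.

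Under summability, the iterates themselves converge.

**Theorem 2.** *Let $h$ satisfy* (H1)–(H4), *let $f,f^k\in\Gamma$, and let $\{x^k\}$ be generated by DBPM. Suppose that $A\ne\emptyset$ and*

$$\sum_k\lambda_k(\sigma_k+d_{k,\rho})<\infty\quad\text{for every }\rho.$$

*Suppose also that, for some $u\in A$,*

$$\|x^k\|\le C\,(1+D(u,x^k))\quad\text{for all }k.\tag{12}$$

*Then $\{x^k\}$ converges to a minimizer of $f$, and $f^k(x^k)\to\min f$.*

Condition (12) holds for every bounded sequence. For $h_0$, $h_1$ and $h_2$, it holds for every sequence in $S$.

*Proof.* Let $u\in A$ satisfy (12). Take $u_k$ and $\rho$ from Proposition 1, enlarging $\rho$ so that $\rho\ge\|u\|+2$. For large $k$ we have $\|u_k-u\|\le1$. Put $t=1/(1+\|x^k-u_k\|)$ and $z=(1-t)u_k+tx^k$. Then $z\in S$ and $\|z\|\le\rho$, so

$$m-d_{k,\rho}\le e_k(z)\le f^k(z)\le(1-t)(m+Cd_{k,\rho})+tv_k.$$

By (12), it follows that $m-v_k\le Cd_{k,\rho}/t\le Cd_{k,\rho}R_k$. Substitute this in (11), and use $R_k\ge1$ and $\lambda_k\ge\mu$. For large $k$ we obtain

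$$(1-b_k)R_k\le(1+b_k)R_{k-1},\qquad b_k=C\lambda_k(\sigma_k+d_{k,\rho}).$$

For $k_0$ large, $R_k\prod_{k_0<j\le k}\frac{1-b_j}{1+b_j}$ is therefore nonincreasing. Since $\sum b_k<\infty$, the products have a positive limit. Thus $D(u,x^k)$ converges.

By Lemma 1(b), $\{x^k\}$ is bounded. Hence (12), and with it the convergence of $D(u,x^k)$, holds for every $u\in A$. Theorem 1(iii) gives $v_k\to m$ and a cluster point $u\in A$. By (H4), the limit of $D(u,x^k)$ is zero. By Lemma 1(a), every cluster point $y$ satisfies $J(u,y)=0$, so $y=u$. ∎

## 4. Coupling with Exterior Penalties

Let $f_0,\dots,f_l:\mathbb R^N\to\mathbb R$ be convex. Suppose that

$$X=\{x\in\overline S:f_i(x)\le0,\ i=1,\dots,l\}$$

meets $S$. Let $\Psi$ denote an indicator function, fix $j\in\{1,2\}$, and put

$$f=f_0+\Psi_X,\qquad f^k=f_0+r_k\sum_{i=1}^l(f_i^+)^j+\Psi_{\overline S},\qquad r_k>0.$$

When $S\ne\mathbb R^N$, the distances $d_{k,\rho}$ may be infinite. However, Propositions 2 and 3 do not involve them.

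**Theorem 3.** *Let $h$ satisfy* (H1)–(H4), *and let $\{x^k\}$ be generated by DBPM with $r_k\to\infty$ and $\varepsilon_k\to0$. Assume one of the following:*

(i) *$\{x^k\}$ is bounded, and either $S=\mathbb R^N$ or $\eta_k\to0$;*

(ii) *$A$ is nonempty and bounded, and $\sigma_k\to0$.*

*Then $f^k(x^k)\to\min_Xf_0$, and $\{x^k\}$ is bounded with all its cluster points optimal.*

*Proof.* We have $\sigma_k\to0$, using Lemma 3 when $S=\mathbb R^N$ in (i). For each $r$, the functions $f^k$ eventually dominate the closed function $f_0+r\sum_i(f_i^+)^j+\Psi_{\overline S}$. Letting $r\to\infty$ gives (P1).

Since $f^k=f$ on $X$, constant sequences give (P2). Proposition 2 with $u_k=u$ gives $\liminf v_k\le f(u)$ for every $u\in X$. Now apply Proposition 3. ∎

For bounded sequences, this removes from [1, Theorem 3] the Slater condition and the summability of $\varepsilon_k$ and $1/r_k$.

## 5. Example: Sharpness of the Logarithmic Condition

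Take the entropy $h=h_1$ on $\mathbb R^2_+$, write $\mathbf 1=(1,1)$, and consider

$$(P_1):\quad\min\{-y_1-y_2:\ 0\le y_1=y_2\le1\}.$$

Thus $f(t\mathbf 1)=-2t$ for $t\in[0,1]$, and $f=+\infty$ elsewhere. The unique minimizer $\mathbf 1$ lies in $S$, and $m=-2$.

**Theorem 4.** *Let $\lambda_k\ge\mu$ and $\delta_k\ge0$ satisfy*

$$\delta_k\to0,\qquad\liminf_{k\to\infty}\frac{\delta_1+\dots+\delta_k}{\log\Lambda_k}>0.$$

*There are $x^0\in S$ and functions $f^k\in\Gamma$, each linear on a polytope, such that $d_{k,\rho}=O(\delta_k)$ for every $\rho$, while the exact DBPM iterates satisfy*

$$x^k\to0,\qquad f^k(x^k)\to0>\min f.$$

The idea is to make the iterates cross the diagonal repeatedly. A tilt of order $\delta_k$ in the feasible segment then multiplies $\|p^k\|$ by a factor $1+O(\delta_k)$, and these factors together outweigh the progress due to the objective.

*Proof. Step 1: the trajectory.* Call $k$ *active* if $\delta_k\ge k^{-2}$. Put $\delta_k'=\delta_k$ for active $k$, and $\delta_k'=0$ otherwise. Since $\sum_k(\delta_k-\delta'_k)\le2$, there is $M>0$ such that

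$$\Pi_k:=\exp\Big(M\sum_{j\le k}\delta_j'\Big)\ge\Lambda_k^2\quad\text{for all large }k.$$

Set $\Pi_0=1$. The series $\sum\lambda_k/\Lambda_k^2$ converges, so we can define

$$L_k=\Pi_k\Big(1+\sum_{j>k}\frac{\lambda_j}{\Pi_j}\Big),\qquad k\ge0.$$

These numbers satisfy

$$L_k+\lambda_k=\exp(M\delta_k')L_{k-1},\qquad L_{k-1}\le L_0L_k,\qquad L_k\ge\mu^2k^2\ \text{ for large }k.\tag{13}$$

Set $s_0=0$, and $s_k=0$ for inactive $k$. For active $k$, choose $s_k=\pm L_k/2$ with $s_ks_{k-1}\le0$. Define

$$p^k=-(L_k+s_k,\ L_k-s_k),\qquad x^k=\nabla h^*(p^k)=\big(\exp p^k_1,\ \exp p^k_2\big).$$

Then $x^k\in(0,1)^2$ and $\|x^k\|\le2\exp(-L_k/2)\to0$.

*Step 2: the functions.* Put $g_k=(p^{k-1}-p^k)/\lambda_k$ and $w^k=(1+\theta_k,1-\theta_k)$. Here $\theta_k=0$ for inactive $k$, and

$$\theta_k=-\frac{(\exp(M\delta_k)-1)L_{k-1}}{s_k-s_{k-1}}\quad\text{for active }k.$$

For active $k$ we have $|s_k-s_{k-1}|\ge L_k/2$, so (13) gives $\theta_k=O(\delta_k)$. For every $k$, (13) also gives

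$$\lambda_k\langle g_k,w^k\rangle=2(L_k-L_{k-1})+2\theta_k(s_k-s_{k-1})=-2\lambda_k.$$

Let $T_k=\operatorname{conv}\{0,x^k,w^k\}\cap\mathbb R^2_+$ and $f^k=\langle g_k,\cdot\rangle+\Psi_{T_k}$. Then $f^k\in\Gamma$ and $g_k\in\partial f^k(x^k)$. Hence $x^k$ is the exact solution of (1).

By (13), $\|g_k\|=O(L_k)$. Therefore

$$\zeta_k:=|\langle g_k,x^k\rangle|+\|x^k\|^{1/2}=O(1/L_k)=O(k^{-2}).$$

In particular, $f^k(x^k)\to0$.

*Step 3: the distances.* If $k$ is inactive, then $T_k=[0,\mathbf 1]$ and $f^k=f$, so $d_{k,\rho}=0$.

Let $k$ be active and so large that $|\theta_k|\le\frac14$. Fix $\rho\ge1$ and $x\in S$ with $\|x\|\le\rho$. We write

$$D(y,x)=H(y)+\langle\alpha,y\rangle+x_1+x_2,$$

where $\alpha_i=\log(\rho/x_i)\ge0$ and $H(y)=h_1(y)-(y_1+y_2)\log\rho$.

The function $H$ is $\frac12$-Hölder on $[0,2]^2$. Since $t\log t$ is bounded on $[0,1]$, it also satisfies

$$|H(tc)-H(t\mathbf 1)|\le C\|c-\mathbf 1\|\qquad\text{for }t\in[0,1],\ c\in[\tfrac12,2]^2.$$

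These constants depend only on $\rho$. The vector $\alpha$ may be arbitrarily large, but $\langle\alpha,y'\rangle\le\langle\alpha,y\rangle$ whenever $y'\le y$ componentwise.

Given $y=t\mathbf 1\in\operatorname{dom}f$, take $y'=tw^k/(1+|\theta_k|)\in T_k$. Then

$$y'\le y,\qquad f^k(y')\le f(y)+2|\theta_k|,\qquad H(y')\le H(y)+C|\theta_k|.$$

Hence $e_k(x)\le e(x)+C|\theta_k|$.

Conversely, let $y=tw^k+sx^k\in T_k$, with $s,t\ge0$ and $s+t\le1$. Take $y'=t(1-|\theta_k|)\mathbf 1\in\operatorname{dom}f$. Then

$$y'\le y,\qquad f(y')\le f^k(y)+2|\theta_k|+\zeta_k,\qquad H(y')\le H(y)+C(|\theta_k|+\zeta_k).$$

The last bound follows by passing from $y$ to $y'$ through $tw^k$ and $t\mathbf 1$. Hence $e(x)\le e_k(x)+C(|\theta_k|+\zeta_k)$.

Since $k^{-2}\le\delta_k$ for active $k$, we conclude that $d_{k,\rho}=O(\delta_k)$. ∎

**Corollary 1.** *Fix sequences $\lambda_k\ge\mu$ and $\delta_k\ge0$. The following are equivalent.*

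(a) *For every dimension, every kernel satisfying* (H1)–(H4), *and all $f,f^k\in\Gamma$ with $d_{k,\rho}=O(\delta_k)$ for every $\rho$, each bounded exact DBPM sequence satisfies $f^k(x^k)\to\inf f$.*

(b) *$\delta_k\to0$ and $\liminf_k\,(\delta_1+\dots+\delta_k)/\log\Lambda_k=0$.*

*Proof.* Theorem 1(iii) shows that (b) implies (a). Assume (a). Taking $f^k=f+\delta_k$ in $(P_1)$ shows that $\delta_k\to0$. Theorem 4 then forces the lower limit to be zero. ∎

**Remark 3.** Statement (a) holds for *every* null sequence $\{\delta_k\}$ if and only if $\limsup_kk^{-1}\log\Lambda_k>0$. Sufficiency follows from $\sum_{j\le k}\delta_j=o(k)$. If instead $\log\Lambda_k=o(k)$, then $\delta_k=\sup_{j\ge k}j^{-1}(\log\Lambda_j)^+$ tends to zero and satisfies $\sum_{j\le k}\delta_j\ge k\delta_k\ge\log\Lambda_k$.

## 6. Conclusion

For Bregman kernels with surjective gradient, steps bounded away from zero and bounded iterates, the accuracy required by DBPM is as follows.

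(i) If the closed domain of $f$ lies inside the zone, as in [1], vanishing tolerances and envelope distances suffice.

(ii) If the domain reaches the boundary and has an interior point, the same is true once the residuals also vanish.

(iii) For general domains meeting the zone, with vanishing residuals, the exact additional requirement on the sizes of the distances is (L). Its necessity is a worst-case statement over kernels, problems and starting points. The worst case already occurs for the entropy and a linear program in two variables.
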